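# Tight evaluation bounds for noisy systems of nonlinear equations under the Polyak–Łojasiewicz condition in 26 or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many noisy function values are needed to solve $n$ nonlinear equations in $n$ unknowns. The Jacobian is assumed to be $L$-Lipschitz and to satisfy $\|F'(x)^TF(x)\|\ge\mu\|F(x)\|$, the initial residual is at most $R$, and each value carries Gaussian noise with covariance $\sigma^2I$, $\sigma\ge0$. Let $n\ge26$ and let $LR/\mu^2$ exceed an absolute constant. Then the optimal number of evaluations for reaching a residual $\varepsilon\le R/4$, over all randomized methods, is
$$\frac{nLR}{\mu^2}+\frac{n^2\sigma^2L^3R}{\mu^6}+\frac{n\sigma^2}{\varepsilon^2},$$
up to absolute constant factors and an additive term $\log(R/\varepsilon)$. The dimension does not have to grow with the other parameters. A method with random directions attains the bound. For $n\le3$ the formula is false. For $n\ge26$ and small enough tolerances we also find the optimal number of noisy values for locating a stationary point of a function with Lipschitz gradient.

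**Key words.** systems of nonlinear equations, derivative-free method, random directions, noisy function values, lower bounds

**AMS subject classification.** 65H10, 90C56, 65Y20

## 1 Introduction

We study the system
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ has an $L$-Lipschitz Jacobian $F'$. A method has no access to $F'$, and an evaluation at $x$ returns $F(x)$ plus noise of standard deviation $\sigma\ge0$ in each component.

Derivative-free line searches with random directions were analyzed in [6]. Stojkovska [14] combined them with a multidimensional filter for (1) and proposed an adaptation to noisy problems as future work. The argument in [14] makes the gradient of $\frac12\|F\|^2$ small and concludes that $F$ is small. This step needs a hypothesis, as $F(x)=x^2+1$ shows. Its usual quantitative form is the Polyak–Łojasiewicz condition
$$\|F'(x)^TF(x)\|\ge\mu\|F(x)\|\qquad\text{for all }x. \tag{2}$$
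Condition (2) requires no monotonicity, and it holds whenever $\|F'(x)^{-1}\|\le1/\mu$ everywhere. We ask what the best possible method costs under (2), whatever filter, acceptance rule or directions it uses.

Noisy root finding goes back to Robbins and Monro [10], and Ruppert [11] gave an asymptotic analysis of a Newton-type version. Global bounds for Gauss–Newton methods that receive Jacobians are proved in [8, 18], and stochastic linearizations are treated in [20].

More is known about finding a point with $\|\nabla f\|\le\varepsilon$ for a smooth function $f$ with initial gap $\Delta$. Put $T=L\Delta/\varepsilon^2$. The lower bounds of [3, 5] concern gradient information, in dimensions that grow polynomially with $T$. Xia and Yuan [17] proved that randomized methods need order $nT$ exact values when $n\gtrsim T\log T$; see also [9]. With independent noise, order $n^2\varepsilon^{-6}$ values suffice [1]. The factor $n^2$ is known to be necessary for noisy convex problems [12], but we know of no earlier lower bound of order $n^2\varepsilon^{-6}$. Exact information in fixed dimension is the subject of [4, 7, 15, 21], and we claim no priority for the exponent $\varepsilon^{-2}$ in that setting.

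Let $\|F(x_0)\|\le R$ and define
$$h=\frac{LR}{\mu^2},\qquad s=\frac{\sigma L}{\mu^2},\qquad \Phi=nh+n^2s^2h+\frac{n\sigma^2}{\varepsilon^2}. \tag{3}$$
For $n\ge26$, $h$ above an absolute constant and $\varepsilon\le R/4$, we prove that the optimal number of evaluations lies between $c\Phi$ and $C(\Phi+\log(R/\varepsilon))$. Here and below, $c$ and $C$ denote positive absolute constants. Thus the noise must be averaged out again at each of about $h$ steps, even if $n$ is fixed and $h\to\infty$. For $n\le3$ this is not so.

The hard systems have bounded level sets and a single solution, at which the Jacobian is nonsingular. We do not claim the lower bound for the smaller class in which $F'$ is uniformly nonsingular everywhere.

The lower bound uses a hidden valley, as in [2, 15], with one coordinate serving as a clock, as in [19]. The difficulty is that a long smooth valley becomes deep and wide, so that its position is easy to see through the noise. We overcome this by repeatedly leaving the accumulated depth behind in wells with flat floors and collecting it later.

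Section 2 states the algorithm, and Section 3 bounds its cost. The hard systems are built in Section 4. Section 5 contains the lower bound and its consequences.

## 2 Random direction algorithm

All vector norms are Euclidean, matrix norms are spectral, and $\mathbb B(c,r)$ is a closed ball. We take $x_0=0$.

**Assumption 1.** The Jacobian $F'$ is $L$-Lipschitz, (2) holds, and $\|F(x_0)\|\le R$.

**Assumption 2.** An evaluation at $x$ returns $F(x)+\xi$. The noise $\xi$ is drawn afresh from a law that may depend on $x$, and $\mathbb E e^{\langle w,\xi\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w$.

**Definition 1.** A *method* knows $n,L,\mu,R,\sigma,\varepsilon$. It chooses its evaluation points and its output $\hat x$ as measurable functions of earlier answers and of its own random numbers. The *complexity* $N^*$ is the least $N$ for which some method, using at most $N$ evaluations with noise $\mathcal N(0,\sigma^2I)$, achieves $\|F(\hat x)\|\le\varepsilon$ with probability at least $2/3$ for every $F$ satisfying Assumption 1.

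In Sections 2 and 3 we replace $F(x)$ by $(L/\mu^2)F(\mu x/L)$. Then $L=\mu=1$, the initial residual is at most $h$, the noise level is $s$, and the tolerance is $\varepsilon'=\varepsilon L/\mu^2$. Put
$$\delta=\tfrac1{100},\qquad m=\lceil C_1(n+n^2s^2)\rceil,$$
where $C_1$ is a large absolute constant.

A *model* $(y,B)$ at $x$ is built from $3m$ noisy values $\tilde F$. The vector $y$ is the average of $m$ values at $x$. Next, draw independent uniform unit vectors $v_1,\dots,v_m$, and redraw the whole set until $\frac nm\sum v_iv_i^T\succeq\frac12I$. Then set
$$B=\Big(\sum_i\frac{\tilde F(x+\delta v_i)-\tilde F(x-\delta v_i)}{2\delta}\,v_i^T\Big)\Big(\sum_iv_iv_i^T\Big)^{-1}.$$
Random directions allow the difference step $\delta$ to be independent of $n$. The reason is concentration on the sphere, as observed for scalar functions in [13].

**Algorithm 1.** *Random direction algorithm*

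**Step 0.** Set $x=x_0$, $J=\max\{0,\lceil\log_2(\delta/\varepsilon')\rceil\}$ and $\delta_j=2^{-j}\delta$.

**Step 1.** Repeat $\lceil4h/\delta\rceil$ times: build a model $(y,B)$ at $x$, and replace $x$ by a minimizer of $\|y+B(x'-x)\|$ over $x'\in\mathbb B(x,\delta)$.

**Step 2.** Build one more model at $x$ and keep its matrix $B$.

**Step 3.** For $j=0,\dots,J-1$: let $y$ be the average of $1+\lfloor C_12^{J-j}ns^2/\delta_j^2\rfloor$ values at $x$, and replace $x$ by a minimizer of $\|y+B(x'-x)\|$ over $x'\in\mathbb B(x,\delta_j)$. Return $x$.

## 3 Convergence results

**Lemma 3.1.** *Let $F'$ be $1$-Lipschitz and let Assumption 2 hold with level $s$. If $C_1$ is large enough, then the quantity*
$$e=\|y-F(x)\|+(\|B-F'(x)\|-2\delta)_+$$
*satisfies $\mathbb E\exp(40e/\delta)\le2$.*

*Proof.* We use the following standard facts [16, Chapters 2, 4, 5].

- A centered $\Lambda$-Lipschitz function of a uniform unit vector has sub-Gaussian norm at most $C\Lambda/\sqrt n$.
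- The subexponential norm of a product is at most the product of the sub-Gaussian norms.
- An average of $m$ independent centered variables with subexponential norms at most $\kappa$ exceeds $C\kappa(\sqrt{l/m}+l/m)$ in modulus with probability at most $2\exp(-l)$.
- The norm of an $n\times n$ matrix is at most twice the maximum of its bilinear form over a fixed net of at most $9^n$ unit vectors.

Let $r(v)=(F(x+\delta v)-F(x-\delta v))/(2\delta)-F'(x)v$. This map is odd, and $\|r'(v)\|\le\delta$ on the unit ball. Let $\nu_i$ be the noise in the $i$th difference quotient and put $E=\frac nm\sum(r(v_i)+\nu_i)v_i^T$. Then $\|B-F'(x)\|\le2\|E\|$.

First ignore the redrawing. By the divergence theorem, $\mathbb EE$ is the average of $r'$ over the unit ball, so $\|\mathbb EE\|\le\delta$. For unit vectors $w,w'$, the variable $n\langle w,r(v_i)+\nu_i\rangle\langle w',v_i\rangle$ has subexponential norm at most $C(1+s\sqrt n)$. Hence, with probability at least $1-2\exp(-l)$,
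$$\|E-\mathbb EE\|\le C(1+s\sqrt n)\Big(\sqrt{\frac{n+l}m}+\frac{n+l}m\Big)\le\frac{C(1+l)}{\sqrt{C_1}}.$$
The last bound also holds for $\|y-F(x)\|$, whose sub-Gaussian norm is at most $Cs\sqrt{n/m}$.

The same argument applied to $\frac nm\sum v_iv_i^T$ shows that a set of directions is accepted with probability at least $1/2$. So redrawing at most doubles the tail probabilities, and a large $C_1$ gives the claim. ■

**Theorem 1.** *Let Assumptions 1–2 hold, with $n\ge1$, $h\ge1$ and $0<\varepsilon\le R/4$. Algorithm 1 uses at most $C(\Phi+\log(R/\varepsilon))$ evaluations and reaches the tolerance with probability at least $0.9$.*

*Proof.* First, for all $x$ and $\rho>0$,
$$\min_{\mathbb B(x,\rho)}\|F\|\le(\|F(x)\|-\rho)_+. \tag{4}$$
Indeed, for $0<\lambda<1$ minimize $\|F(x')\|+\lambda\|x'-x\|$ over the ball. By (2), the gradient of $\|F\|$ has norm at least $1$ where $F\ne0$. So the minimizer is a zero of $F$ or a boundary point, and letting $\lambda\to1$ gives (4).

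Let $x_k$ be the iterates of Step 1, and let $e_k$ be the corresponding errors from Lemma 3.1. The affine model differs from $F$ on $\mathbb B(x_k,\delta)$ by at most $e_k+\frac52\delta^2$. By (4), the numbers $Z_k=(\|F(x_k)\|-\delta)_+$ satisfy
$$Z_{k+1}\le(Z_k+2e_k-\delta/2)_+. \tag{5}$$
By Lemma 3.1, applied conditionally, the sum of the last $j$ errors exceeds $j\delta/8$ with probability at most $2^j\exp(-5j)$. With probability at least $0.98$ this happens for no $j\ge1$. Unrolling (5) then shows that Step 1 ends with $\|F(x)\|\le\delta$.

With probability at least $0.99$, Step 2 gives $\|B-F'(x)\|\le3\delta$. All balls in Step 3 lie within $2\delta$ of this point, so $\|B-F'\|\le5\delta$ on them. By Chebyshev's inequality, every average in Step 3 has error at most $\delta_j/10$, except with total probability $100/C_1\le0.01$. The model error is then at most $0.15\delta_j$. By (4), a residual at most $\delta_j$ is followed by a residual at most $0.3\delta_j\le\delta_{j+1}$. The final residual is at most $\delta_J\le\varepsilon'$.

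Steps 1 and 2 cost at most $Cmh$ evaluations. Step 3 costs at most $J+Cns^2/\varepsilon'^2$, and $s/\varepsilon'=\sigma/\varepsilon$. ■

In very small dimensions the product $s^2h$ can be avoided.

**Theorem 2.** *If $n\le3$, $h\ge1$ and $0<\varepsilon\le R/4$, then*
$$N^*\le C\big(h^{3/2}+s^2+\sigma^2/\varepsilon^2+\log(R/\varepsilon)\big).$$

*Proof.* Replace Step 1 by the following stages, for $j=\lceil\log_2(h/\delta)\rceil,\dots,1$. Suppose that $\|F(x)\|\le r=2^j\delta$. By (4), the cube $x+[-r,r]^n$ contains a zero. Triangulate it by simplices of diameter at most $\sqrt{r/5}$, with at most $C2^{3j/2}$ vertices. Piecewise affine interpolation of $F$ has error at most $r/10$.

Average $1+\lfloor Cjs^2/r^2\rfloor$ values at each vertex. All these averages have error at most $r/10$, except with probability $2^{-j}/20$. A minimizer of the norm of their interpolant then has residual at most $0.4r$, and we take it as the new $x$. The stages together cost at most
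$$C\sum_j2^{3j/2}(1+js^24^{-j})\le C(h^{3/2}+s^2).$$
Steps 2 and 3 are unchanged. ■

## 4 Construction of hard systems

Let $d=n-1\ge25$ and write $x=(t,z)\in\mathbb R\times\mathbb R^d$. We call $t$ *time*, although a method may evaluate at any $t$, in any order. We first build a function $t-V(t,z)$ that rises with $t$ away from a valley and falls along its bottom.

Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, continued by $0$ to the left and by $1$ to the right. Then $0\le\chi'\le3/2$ and $\chi'^2\le12\min\{\chi,1-\chi\}$. Put $\theta=1/72$, let $r_0$ be a sufficiently large absolute constant, and set
$$r_k=r_{k-1}^{6/5},\qquad M_k=r_k^{4/3}.$$
These exponents give
$$\frac{\sqrt{M_k}}{r_{k-1}}=\frac{r_{k-1}}{r_k}=r_{k-1}^{-1/5},\qquad\frac{r_k}{M_{k-1}}=r_{k-1}^{-2/15},\qquad M_k^3=r_{k-1}^{24/5}. \tag{6}$$

**Definition 2.** The *well* with depth $a>0$, center $c$ and floor radius $\rho\ge0$ is
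$$W(z)=\frac{(a-q)_+^2}{a},\qquad q=(\|z-c\|-\rho)_+^2.$$
A well of depth $0$ is the zero function.

A well equals $a$ on its *floor* $\mathbb B(c,\rho)$ and vanishes outside $\mathbb B(c,\rho+\sqrt a)$. With $p=q/a$ we have
$$\partial_aW=(1-p^2)_+,\qquad\|\nabla_zW\|=4\sqrt q\,(1-p)_+. \tag{7}$$

We define $V$ on consecutive time intervals by four operations. Between operations, $V(t,\cdot)$ is the sum of some *parked* wells and one *active* well. The active well has floor radius $0$ and depth $a\ge1$, with $a'=2$. Parameters that an operation does not mention stay constant. In each description, $t$ is measured from the start of the operation.

*Move to $\tilde c$ in time $\ell$.* The active center goes from $c$ to $\tilde c$ along $c+\chi(t/\ell)(\tilde c-c)$, while $a'=2$.

*Parking with radius $\rho$.* This takes time $2+2\rho$. The depth $A$ of the old active well satisfies $A'=2$ on $[0,1]$, $A'=2(2-t)$ on $[1,2]$, and $A'=0$ afterwards. Its floor radius is $\rho\chi((t-2)/(2\rho))$, and it ends as a parked well. A new active well with the same center has depth $t^2$ on $[0,1]$ and $2t-1$ afterwards. Its final depth is $3+4\rho$.

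*Collection.* Let the most recently parked well still present have depth $A$. During time $\sqrt A$ its depth is $A(1-\chi(t/\sqrt A))$, so it disappears. The active depth is $a(0)+2t+A\chi(t/\sqrt A)$.

*Turn with vector $u$, where $\frac12\le\|u\|\le2$.* This takes time $3$ and starts with active depth $a_0=3+8r_0$. Put the origin at the active center, and let
$$\hat u=u/\|u\|,\qquad\beta(y)=(1-\|y\|^2)_+^2,\qquad a=a_0+2t,\qquad b=2a_0+2t.$$
The function $\beta(y)(1+\langle u,y\rangle/4)$ is strictly log-concave on the open unit ball. Its maximizer is $\gamma\hat u$, where $\gamma=\gamma(\|u\|)>0$. During the turn the active well is replaced by $U_1+U_2$, where
$$U_1=(1-\chi(t-1))\,a\,\beta\Big(\frac z{\sqrt a}\Big)\Big(1+\chi(t)\frac{\langle u,z\rangle}{4\sqrt a}\Big),\qquad U_2=\chi(t-1)\,b\,\beta\Big(\frac{z-\lambda\hat u}{w}\Big),$$
$$(\lambda,w)=(1-\chi(t-2))\,\gamma\sqrt a\,(1,\theta)+\chi(t-2)\,(r_0,\sqrt b).$$
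The turn ends with an active well of depth $2a_0+6$ centered at $r_0\hat u$. The term $U_1$ is affine in $u$, with a coefficient vector of norm at most $a_0$. Since $w\le\theta\lambda$ for large $r_0$,
$$U_2(t,z)\ne0\quad\Longrightarrow\quad\operatorname{dist}(u,\mathbb Rz)\le2\theta. \tag{8}$$

**Definition 3.** A *$0$-block* is a turn whose vector has law $\mathcal N(0,I/d)$ conditioned on $\frac12\le\|u\|\le2$. For $k\ge1$, a *$k$-block* entered at center $c$ consists of
$$j_k=\lfloor M_k/(M_{k-1}+19r_k)\rfloor-1$$
*rounds*, followed by one final move. A round is a move, a parking with radius $2r_{k-1}$, a $(k-1)$-block, and a collection. Each of these $j_k+1$ moves takes time $5r_k$ and has target $c+r_k\xi$, with $\xi$ uniform in the unit ball. All vectors $u$ and $\xi$ are independent.

The durations of all operations and the depths of all wells are deterministic.

**Lemma 4.1.** *Let a $k$-block be entered at center $c$ with active depth in $[1,3+8r_k]$, equal to $a_0$ if $k=0$.*

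*(i) Apart from wells parked before the block, $V$ is at most $M_k$ and is supported in $\mathbb B(c,2r_k)$. The final center lies in $\mathbb B(c,r_k)$.*

*(ii) During each operation, the terms that change are supported in the floors of all other parked wells of the block. During a collection, the active well is supported in the floor of the collected well.*

*(iii) In moves and parkings, centers and floor radii have speed at most $1$. Their acceleration is at most $C/\sqrt a$, where $a$ is the depth of the well concerned.*

*(iv) The number $T_k$ of turns satisfies $M_k/(2M_0)\le T_k\le M_k$.*

*Proof.* For $k=0$ the claims follow from the formulas, since $2a_0+6\le M_0$. Let $k\ge1$, and use induction on $k$ and on the rounds. A round increases the total depth by at most
$$10r_k+(6+8r_{k-1})+M_{k-1}+2\sqrt{M_k}\le M_{k-1}+19r_k.$$
The entering depth and the final move contribute at most $19r_k$ together. So the total is at most $(j_k+1)(M_{k-1}+19r_k)\le M_k$.

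Consider a round with target $\tilde c$. The inner block stays in the floor $\mathbb B(\tilde c,2r_{k-1})$ and ends within $r_{k-1}$ of $\tilde c$. Since $\sqrt{M_k}\le r_{k-1}$, the active well stays in that floor during the collection. The parking, the inner block and the collection all take place in $\mathbb B(\tilde c,3r_{k-1})$. This gives (i) and (ii).

A move has length at most $3r_k$. Together with $\sqrt{M_k}\le r_{k-1}$, this gives (iii). Finally,
$$j_k\ge\frac{M_k}{M_{k-1}}\Big(1-\frac{19r_k}{M_{k-1}}-\frac{2M_{k-1}}{M_k}\Big).$$
By (6), the product of the brackets over all $k$ is at least $1/2$ when $r_0$ is large. Since also $j_k\le M_k/M_{k-1}$, (iv) follows. ■

**Lemma 4.2.** *During a block entered without parked wells, $\nabla V$ is $C$-Lipschitz, $\max_zV$ grows at rate at least $2$, and $\|\nabla(t-V)\|\ge c_1$ for an absolute constant $c_1\in(0,0.1]$.*

*Proof.* All parameters match to first order between operations.

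As a function of $(a,q)$, a well has bounded first derivatives and second derivatives at most $C/a$, and it vanishes for $q\ge a$. In moves, parkings and collections every depth satisfies $a'^2\le Ca$ and $|a''|\le C$. By Lemma 4.1(iii), $\|\nabla q\|^2\le Cq$ and $\|\nabla^2q\|\le C$ almost everywhere on the support. So each well has a $C$-Lipschitz gradient in $(t,z)$. By Lemma 4.1(ii), at most two wells are nonconstant near almost every point, and so the same holds for $V$. In these three operations $\max_zV$ is the sum of the depths, which grows at rate at least $2$.

We next bound the gradient in these operations. Outside the supports of the changing wells, $\partial_t(t-V)=1$. Inside them we may suppose that $\|\nabla_zV\|\le0.1$. By (7), a well with $a\ge1$ and slope at most $0.1$ satisfies
$$q\le0.01\quad\text{or}\quad p\ge0.9. \tag{9}$$

In a move, $\partial_t(t-V)$ is within $0.1$ of $1-2(1-p^2)_+$. By (9) its modulus is at least $1/2$.

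In a parking, the two slopes point in the same radial direction, so each is at most $0.1$. For $t\ge2$ the argument for moves applies. For $t\le2$, apply (9) to the old well. If $q\le0.01$, one of the two wells has depth at least $1$ and growth rate $2$, so $\partial_t(t-V)\le-0.99$. If $p\ge0.9$, the point lies outside the new well, whose depth is at most $0.9A$, and $\partial_t(t-V)\ge0.62$.

In a collection, $\partial_t(t-V)\ge1$ outside the active well. Inside it, $\partial_t(t-V)=-1+a'p^2$ with $2\le a'\le6\sqrt a$. By (9) its modulus is again at least $1/2$.

It remains to treat a turn. Put $U=U_1+U_2\ge0$. Where $U=0$, its gradient vanishes. Where $U>0$, the function $U(t,\cdot)$ has exactly one critical point, its peak. Indeed, each nonzero term has a negative derivative along rays from its peak, and the peaks coincide when both terms are present. At the peak, $\partial_tU\ge2$ for the following reasons.

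- On $[0,1]$, the peak height is at least $a$ and $\langle u,z\rangle\ge0$ there.
- On $[1,2]$, the height is $(1-\chi(t-1))\kappa a+\chi(t-1)b$ with a constant $\kappa\in[1,3/2]$, and $b\ge3a/2$.
- On $[2,3]$, the height is $b$.

So $t-U$ has no critical point. It depends only on $t$, $\langle\hat u,z\rangle$, $\operatorname{dist}(z,\mathbb Ru)$ and $\|u\|$, through a formula that does not involve $d$. On the support these four numbers range over a fixed compact set. Compactness therefore gives an absolute lower bound for the gradient. The formulas also give an absolute Lipschitz constant, since $w$ is bounded away from $0$. ■

We now choose the length of the valley and close its two ends. Let $M\ge4M_0$, and let $K\ge1$ satisfy $4M_{K-1}\le M<4M_K$. At time $0$, with center $0$ and depth $3$, start a $K$-block shortened to
$$\min\{j_K,\ \lfloor M/(2M_{K-1})\rfloor-1\}\ \ge\ M/(8M_{K-1})$$
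rounds. Let it end at time $t_1$ with center $c^*$, which is uniform in $\mathbb B(0,r_K)$. By the proof of Lemma 4.1, its final depth is at most $M$, so $t_1\le M$. Its number $T$ of turns satisfies
$$M/(16M_0)\le T\le M. \tag{10}$$

For $t<0$, let $V$ be a single well centered at $0$, with floor radius $0$. Its depth is $0$ for $t\le-2$, $(t+2)^2$ on $[-2,-1]$, and $2t+3$ on $[-1,0]$.

For $t>t_1$, keep the active well at $c^*$. Put $\tau=t-(t_1+4M+1)$, and let $a'=2$ for $\tau\le-1$, $a'=1-\tau$ for $|\tau|\le1$, and $a'=0$ for $\tau\ge1$. Then $a\le10M$. Let $x^*$ be the point with $\tau=0$ and $z=c^*$.

Let $\zeta(t)$ equal $-1-t$ for $t\le-1$, $t+t^2$ on $[-1,0]$, and $t$ for $t\ge0$. Let $\Psi(x)$ equal $l^2/2$ for $l\le1$ and $l-\frac12$ otherwise, where $l$ is the distance from $x$ to the convex cone $\{\|z\|\le t\}$. The gradient of $\Psi$ is $1$-Lipschitz and has norm at most $1$. Define
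$$\varphi=\zeta(t)-V+\tfrac{c_1}2\Psi,\qquad g=\varphi-\varphi(x^*),\qquad\mathcal Z=\{t>t_1,\ \|z-c^*\|\le\sqrt{10M}\}.$$

**Lemma 4.3.** *The function $g$ is nonnegative, has bounded level sets and has a $C$-Lipschitz gradient. Moreover, $\|\nabla g\|\ge c$ where $g\ge1/4$, $g(0)\le5M-1$, and $g\ge3M$ outside $\mathcal Z$.*

*Proof.* Smoothness follows as in Lemma 4.2. The level sets are bounded because $V$ is bounded and $\zeta+\frac{c_1}2\Psi\to\infty$.

From $t=0$ until $\tau=-1$, the function $t-\max_zV$ decreases at rate at least $1$, and at $t_1$ it lies in $[-M,-3]$. Hence $\varphi(x^*)$ is a deterministic number in $[-5M-\frac12,-4M]$. Since $\varphi(0)=-3$ and $\varphi\ge-M$ outside $\mathcal Z$, the last two claims follow.

For $|\tau|\le1$ and $q=\|z-c^*\|^2\le1$ we have $\Psi=0$ and
$$g=\tau^2/2+q(2-q/a). \tag{11}$$
Everywhere else $g\ge1/2$. Thus $g\ge0$.

For $t\ge0$ and $g\ge1/4$, it suffices to show $\|\nabla(t-V)\|\ge c_1$. For $\tau\le-1$ this follows as in Lemma 4.2, and for $\tau\ge1$ the time derivative is $1$. For $|\tau|\le1$ use (9). If $p\ge0.9$, the time derivative is at least $0.62$. If $q\le0.01$, it equals $\tau+a'p^2$, and (11) forces $|\tau|\ge0.6$.

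For $t\le-1$, and for $-1\le t\le0$ with $\|z\|\le0.1$, we have $\partial_tg\le-1/2$. In the remaining case, $-1\le t\le0$ and $\|z\|>0.1$, the radial derivative of $-V$ is nonnegative and that of $\Psi$ is at least $1/20$. ■

It remains to turn $g$ into a square system. Its direction will be $\mathbf e=(1,0)\in\mathbb R\times\mathbb R^d$, except in a thin tube from $x^*$ to infinity. Fix smooth nondecreasing functions $\alpha$ and $\varrho$ such that

- $\alpha(\tau)=\tau/\sqrt2$ and $\varrho(\tau)=1$ for $\tau\le1$;
- $\alpha$ is constant and $\varrho(\tau)=\sqrt\tau$ for $\tau\ge2$.

Draw one more independent vector $v$, uniform in the unit ball, and put
$$\tilde z=\frac{z-c^*-\tau\chi(\tau/M-1)v}{\varrho(\tau)},\qquad\mathcal S=\{\tau\ge-2,\ \|\tilde z\|\le2\}.$$
Let $\psi=\chi(\tau+2)\chi(2-\|\tilde z\|)$. On $\mathcal S$ define
$$Y=\big(-\alpha(\tau),\ \tilde z\sqrt{2-\|\tilde z\|^2/a}\big),\qquad H=\psi Y+(1-\psi)\mathbf e,$$
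and let $H=\mathbf e$ elsewhere. Finally, put
$$\bar F=Y\ \text{ where }g\le\tfrac14,\qquad\bar F=\big(g+\tfrac14\big)\frac H{\|H\|}\ \text{ where }g>\tfrac14.$$

**Lemma 4.4.** *The map $\bar F$ satisfies Assumption 1 with absolute constants $\bar L,\bar\mu$ and with $R=5M$. It has bounded level sets. Its only zero is $x^*$, and $\bar F'(x^*)$ is nonsingular. Outside $\mathcal Z$ we have $\|\bar F\|\ge3M$.*

*Proof.* In the region of (11) we have $H=Y$ and $\|Y\|^2=g$. Since $\sqrt g$ and $g+\frac14$ agree to first order at $g=\frac14$, the two definitions join with a continuous derivative. In that region $a\ge8M$ is large, so $Y'$ is close to $\operatorname{diag}(-1/\sqrt2,\sqrt2I)$ and has all singular values at least $1/2$.

Next, $\|H\|\ge c$ where $g\ge1/4$. If $\|\tilde z\|\ge1/8$, use the first component of $H$ when $\psi$ is small and the other components otherwise. If $\|\tilde z\|<1/8$ and $|\tau|\ge1$, the first component has modulus at least $1/\sqrt2$. In the remaining case $\|H\|^2=g$.

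On $\mathcal S$, differentiation gives $\|H'\|\le C/\varrho$ and $\|H''\|\le C/\varrho^2$ almost everywhere. Also $g\le C\varrho^2$ there. For $\tau\le M$ this follows from $g\le|\tau|+2\|z-c^*\|^2$, and for $\tau\ge M$ it follows from $g\le C(M+\tau)$. Since $g\ge0$ has a Lipschitz gradient, $\|\nabla g\|^2\le Cg$. The product rule now bounds the second derivatives of $\bar F$ by an absolute constant.

Where $g>1/4$, the ratio $\|\bar F'^T\bar F\|/\|\bar F\|$ equals $\|\nabla g\|$. All remaining claims follow from Lemma 4.3. ■

## 5 Lower bound and optimality results

Fix turn number $i$, with vector $u$. For $0\le k\le K$, let $I_k(i)$ be the half-open time interval of the $k$-block containing it, and put $I_{K+1}(i)=\mathbb R$. From now on let $T_K=T_{K+1}=T$. Charge an evaluation at $x=(t,z)$ to this turn with the deterministic weight
$$\omega_i(x)=\sum_{k=0}^{K+1}\frac{2^{-k}}{T_k}\,\mathbf 1\{t\in I_k(i)\}.$$
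Blocks of the same level occupy disjoint time intervals, so
$$\sum_{i=1}^T\omega_i(x)\le2. \tag{12}$$

Define a truncated function $V_i$ as follows. Up to the start of turn $i$, it equals $V$. Afterwards it keeps only the term $U_1$ of this turn and the wells that were parked when the turn began. Those wells disappear during their collections, exactly as in $V$. Put
$$\bar F_i=\big(\zeta(t)-V_i+\tfrac{c_1}2\Psi-\varphi(x^*)+\tfrac14\big)\mathbf e.$$
This map does not depend on the random variables drawn after turn $i$. It is affine in $u$, and it depends on $u$ only for $t\in I_0(i)$. In particular, it makes sense for every $u\in\mathbb R^d$. Let $D=\bar F-\bar F_i$ if $\frac12\le\|u\|\le2$, and let $D=0$ otherwise.

**Lemma 5.1.** *Fix the variables drawn before turn $i$, and let the later ones have their original laws. Let $u$ be independent of them and Gaussian, with any mean and with covariance at least $\Pi/(2d)$, where $\Pi$ is an orthogonal projector of rank at least $d/2$. Then, for every $x$,*
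$$\mathbb E\big[(1+\|D(x)\|^2)\,\mathbf 1\{D(x)\ne0\}\big]\le C\omega_i(x)/d^2.$$

*Proof.* For any fixed vector $y$,
$$\mathbb P(\operatorname{dist}(u,\mathbb Ry)\le2\theta)\le2^{-d}. \tag{13}$$
To see this, project $u$ onto $\operatorname{range}\Pi\cap y^\perp$, which has dimension $l\ge d/3$. The projection has density at most $(d/\pi)^{l/2}$. A ball of radius $2\theta$ in that space has volume at most $(8\pi e\theta^2/l)^{l/2}$. The product is at most $(9\theta)^l\le2^{-d}$.

Before turn $i$ we have $D=0$. For later $t$, let $k$ be the smallest index with $t\in I_k(i)$, so that $\omega_i(x)\ge2^{-k}/T_k$.

*Case $k=0$.* Here $\|D\|=U_2\le M_0$. The claim follows from (8) and (13).

*Case $1\le k\le K$.* Here $\|D\|\le M_k$. Put $\pi_k=(3r_{k-1}^{-1/5})^d$.

Suppose first that $t$ belongs to the parking, inner block or collection of a later round. Then $D$ is supported within $3r_{k-1}$ of the target of that round, which is uniform in a ball of radius $r_k$. By (6), $\mathbb P(D(x)\ne0)\le\pi_k$.

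Otherwise, $t$ belongs to the collection of the current round or to a move of the $k$-block. Then $D$ comes from the active well. Its radius is at most $\sqrt{M_k}$, and its center is $(1-\kappa)c'+\kappa c''$. Here $\kappa\in[0,1]$ is deterministic, $c'$ is the final center of a $(k-1)$-block, and $c''$ is the next target.

One of the two coefficients is at least $1/2$. With one exception, the corresponding point is a translate of $r\xi$, where $r\ge r_{k-1}$ and $\xi$ is a later uniform variable on which the other point does not depend. Conditioning on all other variables gives
$$\mathbb P(D(x)\ne0)\le(2\sqrt{M_k}/r_{k-1})^d\le\pi_k.$$

The exception occurs when $k=1$, $\kappa<1/2$ and $c'$ is the final center of turn $i$. Then $D(x)\ne0$ implies $\|\hat u-y\|\le2\sqrt{M_1}/r_0\le\theta$ for a vector $y$ that does not depend on $u$. By (13), this has probability at most $2^{-d}$. That suffices, because $M_1$ is an absolute constant.

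In all other situations, (6) and $d\ge25$ give
$$2^kT_k(1+M_k^2)d^2\pi_k\le C\,2^kr_{k-1}^{-1/5}\,d^2\big(3r_{k-1}^{-1/5}\big)^{d-25}\le C,$$
as required.

*Case $k=K+1$.* Now $D$ is supported in $\mathcal Z\cup\mathcal S$. Since $c^*$ is uniform in $\mathbb B(0,r_K)$ and $M<4r_K^{4/3}$,
$$\mathbb P(x\in\mathcal Z)\le(7r_K^{-1/3})^d. \tag{14}$$
The same bound holds for $\mathbb P(x\in\mathcal S)$ if $\tau\le2M$. On this part of $\mathcal S$, and on $\mathcal Z\setminus\mathcal S$, we have $\|D\|\le CM$. For $\tau>2M$, the randomness of $v$ gives $\mathbb P(x\in\mathcal S)\le(2/\sqrt\tau)^d$, while $\|D\|\le C\tau$ on $\mathcal S$. The claim follows from $T\le M$ and the estimates
$$2^KM^3d^2(7r_K^{-1/3})^d\le C,\qquad2^KM\tau^2d^2(2/\sqrt\tau)^d\le C\quad(\tau>2M).$$
These hold because $M^3\le64r_K^4$, $2^K\le r_K\le M$ and $d\ge25$. ■

**Theorem 3.** *There are absolute constants $c,h_0>0$ such that $N^*\ge c\Phi$ whenever $n\ge26$, $h\ge h_0$, $\sigma\ge0$ and $0<\varepsilon\le R/4$. This remains true if success is required only on systems with bounded level sets and a single zero, at which the Jacobian is nonsingular.*

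*Proof.* First consider the random system $\bar F$ with noise $\mathcal N(0,\bar\sigma^2I)$. For a small absolute constant $c_2$, put
$$Q=c_2d\ \text{ if }\bar\sigma=0,\qquad Q=c_2d^2\bar\sigma^2\ \text{ if }\bar\sigma>0.$$
We claim that a method which returns a point of $\mathcal Z$ with probability at least $2/3$ needs
$$N>TQ/20. \tag{15}$$

Suppose otherwise. By (12), there is a turn $i$ whose expected total charge is at most $Q/10$. Make the method stop and output $0$ instead of any evaluation that would raise this charge above $Q$. By Markov's inequality, it still succeeds with probability at least $2/3-1/10$.

Now give the vector $u$ of this turn the unconditioned law $\mathcal N(0,I/d)$. For $d\ge25$, the Chernoff bound gives $\mathbb P(\frac12\le\|u\|\le2)\ge0.99$. Let $P_0$ be the joint law of all random variables and answers when the method evaluates $\bar F_i$. Let $P_1$ be the same law when it evaluates $\bar F_i+D$. Then
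$$P_1(\hat x\in\mathcal Z)\ge0.55,\qquad P_0(\hat x\in\mathcal Z)\le0.01. \tag{16}$$
The second inequality is (14), because under $P_0$ the answers are independent of $c^*$.

Under $P_0$, condition on the variables drawn before turn $i$, on the method's random numbers, and on the answers received so far. The later variables keep their laws and remain independent of $u$. The answers contain at most $Q$ linear measurements $\langle b_j,u\rangle$, with $\|b_j\|\le a_0$, because each evaluation in $I_0(i)$ has charge at least $1$. So the conditional law of $u$ is Gaussian.

If $\bar\sigma=0$, its covariance is $\Pi/d$ for a projector of rank at least $d-Q\ge d/2$. If $\bar\sigma>0$, its inverse covariance is
$$dI+\bar\sigma^{-2}\sum_jb_jb_j^T.$$
The added matrix has trace at most $c_2a_0^2d^2\le d^2/2$, so at most $d/2$ of its eigenvalues exceed $d$. In both cases Lemma 5.1 applies conditionally to the next evaluation point. Summing over all evaluation points $x_j$ gives
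$$\mathbb E_{P_0}\sum_j(1+\|D(x_j)\|^2)\,\mathbf 1\{D(x_j)\ne0\}\le CQ/d^2. \tag{17}$$

If $\bar\sigma=0$, the two runs coincide until an evaluation has $D(x_j)\ne0$. By (17), the total variation distance between $P_0$ and $P_1$ is at most $Cc_2$. If $\bar\sigma>0$, the chain rule for relative entropy gives
$$\operatorname{KL}(P_0\|P_1)=\mathbb E_{P_0}\sum_j\frac{\|D(x_j)\|^2}{2\bar\sigma^2}\le Cc_2.$$
Pinsker's inequality then bounds the distance by $\sqrt{Cc_2}$. For small $c_2$, either bound contradicts (16). This proves (15).

A method can add noise to exact values itself, so the bound for $\bar\sigma=0$ holds at every noise level. With (10) we obtain
$$N\ge cM(n+n^2\bar\sigma^2). \tag{18}$$

Now take
$$F(x)=\Lambda\bar F\Big(\frac{L\bar\mu}{\mu\bar L}x\Big),\qquad\Lambda=\frac{\mu^2\bar L}{L\bar\mu^2},\qquad M=\frac R{5\Lambda},\qquad\bar\sigma=\frac\sigma\Lambda.$$
The condition $M\ge4M_0$ holds for $h\ge h_0=20M_0\bar L/\bar\mu^2$. By Lemma 4.4, $F$ satisfies Assumption 1, and every point with $\|F\|\le R/4$ corresponds to a point of $\mathcal Z$. Hence (18) gives $N^*\ge c(nh+n^2s^2h)$.

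For the last term of $\Phi$, let $\sigma>0$ and take $F(x)=\mu x-y$, with $y$ uniform in $\mathbb B(0,4\varepsilon)$. Compare the true run with a run whose answers are generated from $\mu x$. In that run $\|\mu\hat x-y\|\le\varepsilon$ has probability at most $4^{-n}$. The relative entropy of the true joint law with respect to the comparison law is at most $8N\varepsilon^2/\sigma^2$. Restricting both laws to the success event gives
$$\tfrac23n\log4-\log2\le8N\varepsilon^2/\sigma^2.$$
Thus $N^*\ge cn\sigma^2/\varepsilon^2$, which completes the proof. ■

Theorems 1 and 3 together give the main result.

**Corollary 1.** *For $n\ge26$, $h\ge h_0$, $\sigma\ge0$ and $0<\varepsilon\le R/4$,*
$$c\Phi\le N^*\le C(\Phi+\log(R/\varepsilon)).$$
*The logarithm can be omitted if $\max\{\sigma,\varepsilon\}\ge e^{-n}\mu^2/L$.*

*Proof.* Only the last statement is left. Under its hypothesis, $\log(R/\varepsilon)\le\log h+n+\sigma^2/\varepsilon^2\le C\Phi$. ■

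Some restriction on $n$ is necessary. Take $\varepsilon=\mu^2/L$ and $s=h\to\infty$. Then $\Phi\ge h^3$, whereas Theorem 2 gives $N^*\le Ch^2$ for $n\le3$.

The same construction applies to unconstrained optimization.

**Corollary 2.** *Consider functions $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, evaluated with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma\ge0$. Let $n\ge26$ and let $L\Delta/\varepsilon^2$ exceed an absolute constant. The least number of evaluations with which a randomized method can guarantee $\|\nabla f(\hat x)\|\le\varepsilon$ with probability $2/3$ is, up to absolute constant factors,*
$$\frac{nL\Delta}{\varepsilon^2}+\frac{n^2\sigma^2L^3\Delta}{\varepsilon^6}.$$

*Proof.* Scale so that $L=\varepsilon=1$. The gap becomes $h=L\Delta/\varepsilon^2$ and the noise level becomes $s=\sigma L/\varepsilon^2$.

For the lower bound use $g$, rescaled in value and argument by absolute constants. By Lemma 4.3, the scaling can be chosen so that the gradient is $1$-Lipschitz and has norm greater than $1$ outside the rescaled set $\mathcal Z$. The proofs of Lemma 5.1 and of (18) apply with $g$ in place of $\bar F$ and with the tube $\mathcal S$ omitted. Taking $M=ch$ gives the bound.

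For the upper bound, apply Lemma 3.1 to $(f,0,\dots,0)$. With $3m$ values it gives a vector $b_k$ satisfying $\mathbb E\|b_k-\nabla f(x_k)\|^2\le9\delta^2$. The step $x_{k+1}=x_k-b_k$ satisfies
$$f(x_{k+1})\le f(x_k)-\tfrac12\|\nabla f(x_k)\|^2+\tfrac12\|b_k-\nabla f(x_k)\|^2.$$
A uniformly chosen point among the first $\lceil12h\rceil$ iterates therefore has $\mathbb E\|\nabla f\|^2\le1/6+9\delta^2<1/3$. Markov's inequality finishes the proof. ■

## 6 Conclusions

We have determined the cost of solving (1) from noisy values when the Jacobian is Lipschitz, (2) holds, $n\ge26$, $h\ge h_0$ and $\varepsilon\le R/4$. In this range, no filter, nonmonotone rule or choice of directions improves on Algorithm 1 in the worst case by more than a constant factor and an additive logarithm. The constants in the lower bound are far from practical, and we have not tried to optimize them.

Two questions remain open. The smallest dimension in which the term $s^2h$ is necessary lies between $4$ and $26$, and its value is unknown. It is also unknown whether uniform nonsingularity of the Jacobian on the whole space lowers the cost of noise.
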